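# The magic odds-ratio for probability tables of arbitrary size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hasenclever and Scholz showed that among the 2×2 probability tables with odds-ratio $L>1$, the entropy has a single maximum exactly when $L\le L_{magic}=W(1/e)^{-2}\approx 12.896$, where $W$ is Lambert's function.

We prove that the same constant governs tables of every size. If no 2×2 subtable of an $I\times J$ table has an odds-ratio above $L_{magic}$, then the entropy has exactly one critical point among all tables with the same odds-ratios, and this point is the global maximum. No symmetry is assumed, and the entropy may be taken relative to any independent table.

For Shannon's entropy the constant is optimal if and only if $I$ and $J$ are both even, and it is asymptotically optimal for all large sizes. We determine the tables at which the maximum degenerates. For large odds-ratios the number of maxima can be exponential in the size of the table.

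**Keywords:** two-way probability tables, odds-ratio, maximum entropy, matrix scaling

## 1 Introduction

The odds-ratios of a probability table describe the association between two markers and leave the margins free. Maximising the entropy is a natural way to select one representative table for given odds-ratios. Since the constraints are not linear in the cell probabilities, the maximum need not be unique.

Hasenclever and Scholz (2013, Theorem 1) settled the case of binary markers. For odds-ratios $1<L\le L_{magic}$, the only maximum is the table with diagonal symmetry. For $L>L_{magic}$ this table is a saddle point and there are two "L-shaped" maxima. Their proof solves the four Lagrange equations explicitly.

For markers with $I$ and $J$ states, such as multi-allelic loci, there are $(I-1)(J-1)$ constraints, and in general no symmetry singles out a candidate. It is not evident that any bound on the odds-ratios which is independent of $I$ and $J$ forces uniqueness. We show that such a bound exists and that its best value is again $L_{magic}$. The proof reduces the sign of the Hessian at a critical table, in any dimension, to one inequality in three real variables.

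## 2 Mathematical structure of $I\times J$ probability models

Let $I,J\ge2$, and let $\mathbb T$ be the manifold of $I\times J$ tables $t=(p_{ij})$ with $p_{ij}>0$ and $\sum_{i,j}p_{ij}=1$. A *margin transformation* replaces $p_{ij}$ by $u_ip_{ij}v_j$, with $u_i,v_j>0$, and renormalises. The orbits of these transformations are the classes of tables with equal odds-ratios; see Geenens (2020) for a systematic account. In particular, the *largest odds-ratio*
$$\lambda(t)=\max_{i,k,j,l}\frac{p_{ij}p_{kl}}{p_{il}p_{kj}}\ \ge 1$$
is constant on each orbit $\mathbb O$, and we also write it as $\lambda(\mathbb O)$. Its logarithm is the projective diameter of Birkhoff (1957).

Let $U$ be the space of real $I\times J$ arrays with vanishing row and column sums. Let $V$ be the space of *additive* arrays $\phi_{ij}=f_i+g_j$, modulo constants. We record the usual log-linear coordinates.

**Proposition 1 (coordinates):** *Decomposing $(\ln p_{ij})$ gives a diffeomorphism $\mathbb T\to U\times V$. The orbits correspond to the planes $\{\omega\}\times V$, the independent tables correspond to $\omega=0$, and $\ln\lambda$ is a norm on $U$.*

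*Proof:* Every array is uniquely the sum of an element of $U$ and an additive array. Margin transformations add an arbitrary additive array to $(\ln p_{ij})$. Finally, $\ln\lambda$ is a maximum of absolute values of linear forms, and these vanish simultaneously only on additive arrays. $\Box$

## 3 Entropy

Fix positive probability vectors $\mu=(\mu_i)$ and $\nu=(\nu_j)$, called the *weights*, and put
$$H(t)=-\sum_{i,j}p_{ij}\ln\frac{p_{ij}}{\mu_i\nu_j}.$$
For uniform weights this is Shannon's entropy up to an additive constant. We call $t$ *critical* if it is a critical point of $H$ restricted to the orbit of $t$. Define
$$h_{ij}=\ln\frac{p_{ij}}{\mu_i\nu_j}+H(t),$$
so that $\sum_{i,j}p_{ij}h_{ij}=0$.

**Proposition 2 (critical tables):**

*a) $H$ has no local maximum on the closure $\overline{\mathbb O}$ at a point outside $\mathbb O$. In particular, it attains its maximum on $\mathbb O$.*

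*b) A table is critical if and only if*
$$\sum_j\nu_jh_{ij}e^{h_{ij}}=0\ \text{ for all } i,\qquad \sum_i\mu_ih_{ij}e^{h_{ij}}=0\ \text{ for all } j.\tag{1}$$

*c) The second derivative of $H$ in an additive direction $\phi$, normalised by $\sum p_{ij}\phi_{ij}=0$, is*
$$-\sum_{i,j}p_{ij}(1+h_{ij})\phi_{ij}^2.\tag{2}$$

*d) If two rows of a critical table are proportional, the corresponding rows of $h$ are equal. The same holds for columns.*

*Proof:* a) The closure is compact and is obtained by allowing some, but not all, of the $u_i$ and of the $v_j$ to vanish. Raising a vanishing factor to $\varepsilon$ creates new cells of order $\varepsilon$ and changes the other cells by $O(\varepsilon)$. This increases $H$ by an amount of order $\varepsilon\ln(1/\varepsilon)$.

b), c) Let $\Lambda(\varepsilon)=\ln\sum p_{ij}e^{\varepsilon\phi_{ij}}$ and $t_\varepsilon=(p_{ij}e^{\varepsilon\phi_{ij}-\Lambda})$. Then
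$$H(t_\varepsilon)=H(t)-\sum p_{ij}h_{ij}e^{\varepsilon\phi_{ij}-\Lambda}-\varepsilon\Lambda'+\Lambda .$$
At $\varepsilon=0$ the first derivative is $-\sum p_{ij}h_{ij}\phi_{ij}$ and the second is (2). Since $p_{ij}$ is proportional to $\mu_i\nu_je^{h_{ij}}$, we obtain (1).

d) The two rows of $h$ differ by a constant. By b), both have mean zero under the same conditional distribution. $\Box$

The following tables take the place of the 2×2 tables with diagonal symmetry.

**Definition (block tables):** *Let $\sigma_i,\tau_j\in\{\pm1\}$ satisfy $\sum\mu_i\sigma_i=\sum\nu_j\tau_j=0$. For $L>1$, the corresponding block table is*
$$p_{ij}=\mu_i\nu_j(1+Y\sigma_i\tau_j),\qquad Y=\frac{\sqrt L-1}{\sqrt L+1}.$$

Its largest odds-ratio is $L$, and
$$h_{ij}=\frac{\ln\sqrt L}{1+\sqrt L}\ \text{ if }\sigma_i=\tau_j,\qquad h_{ij}=-\frac{\sqrt L\,\ln\sqrt L}{1+\sqrt L}\ \text{ if }\sigma_i\ne\tau_j.\tag{3}$$
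Hence block tables are critical. The second value in (3) decreases with $L$ and equals $-1$ at $L=L_{magic}$. For uniform weights, block tables exist exactly when $I$ and $J$ are even.

**Theorem 1 (magic odds-ratio for tables of any size):** *Let $L_{magic}=W(1/e)^{-2}$.*

*a) For all $I,J$ and all weights, an orbit with $\lambda(\mathbb O)\le L_{magic}$ contains exactly one critical table. It is the unique maximum of $H$ on $\mathbb O$. The Hessian there is negative definite, unless the table is a block table with $L=L_{magic}$.*

*b) Every block table with $L>L_{magic}$ is a saddle point, and $H$ has at least two global maxima on its orbit.*

*c) For uniform weights, let $L_{I,J}$ be the supremum of all $L$ such that every orbit with $\lambda(\mathbb O)\le L$ contains exactly one critical table. Then $L_{I,J}=L_{magic}$ if $I$ and $J$ are both even, and $L_{I,J}>L_{magic}$ otherwise. Moreover, $L_{I,J}\to L_{magic}$ as $\min(I,J)\to\infty$.*

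*Proof:* see appendix.

The main difficulty is that in larger tables some coefficients $1+h_{ij}$ in (2) can be negative well below $L_{magic}$. We bound the quadratic form by a sum over pairs of rows. Comparing rows two at a time is familiar from the contraction theorems of Birkhoff (1957) and Hopf (1963) for positive kernels. Here the kernel changes sign, and we compensate by adding to each pair suitable multiples of the equations (1).

For uniform weights, the theorem gives a test for the maximum and a way to compute it. Let $H_{i.}$ and $H_{.j}$ be the Shannon entropies of the conditional distributions in row $i$ and column $j$.

**Corollary:** *Let the weights be uniform and $\lambda(\mathbb O)\le L_{magic}$.*

*a) A table in $\mathbb O$ is the maximum if and only if its row sums are proportional to $e^{H_{i.}}$ and its column sums are proportional to $e^{H_{.j}}$.*

*b) Alternately rescaling the rows to satisfy the first condition and the columns to satisfy the second converges to the maximum from every starting table in $\mathbb O$.*

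*Proof:* a) The two conditions restate (1).

b) By the chain rule for entropy, each step is the unique maximiser of $H$ over the row factors or over the column factors. After a row step the row sums differ by a factor of at most $J$. Hence, relative to the starting table $(p_{ij})$, we have $u_i/u_k\le J\max p/\min p$. The ratios $v_j/v_l$ are bounded likewise, so the iterates stay in a compact subset of $\mathbb O$. The steps are continuous and increase $H$ strictly unless they fix the table. Every limit point is therefore fixed by both steps, and so it is the unique critical table. $\Box$

## 4 Examples of tables and their entropy maxima

In this section the weights are uniform.

- The 5×5 table proportional to 1 on the diagonal and 3 elsewhere has $\lambda=9$. By the corollary it is the unique maximum on its orbit, although $1+h_{ii}=1-\frac{12}{13}\ln3<0$. The corollary applies in the same way to every circulant table with $\lambda\le L_{magic}$.
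- The table $\frac1{12}\begin{pmatrix}1&2&3\\3&2&1\end{pmatrix}$ has uniform margins and $\lambda=9$. It is not the maximum, because its columns have different entropies. Thus the maximum can differ from the representative with uniform margins used by Geenens (2020).

Far above the magic odds-ratio, the two L-shaped maxima of the 2×2 case can be replaced by exponentially many. For $A\subset\{1,\dots,n\}$, let $t_A$ be the uniform distribution on the union of the diagonal and $A\times A^c$.

**Proposition 3 (many maxima for strong association):** *Let $\mathbb O_\theta$ be the orbit of the $n\times n$ table proportional to $\theta$ on the diagonal and 1 elsewhere. As $\theta\to\infty$, the limit points of the global maxima of $H$ on $\mathbb O_\theta$ are exactly the $t_A$ with $|A|\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. For large $\theta$ there are at least $\binom n{\lfloor n/2\rfloor}$ global maxima.*

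*Proof:* Multiplying the rows in $A$ and the columns in $A^c$ by $\theta$ gives tables in $\mathbb O_\theta$ which tend to $t_A$.

On $\mathbb O_\theta$ we have $p_{ij}p_{jk}\le p_{ik}p_{jj}/\theta$ whenever $i\ne j$ and $j\ne k$. So every limit table is supported within the support of some $t_A$. Its Shannon entropy is at most $\ln(n+|A|(n-|A|))$, with equality only for $t_A$ itself. Hence the maxima accumulate only at the stated tables. Simultaneous permutations of rows and columns, together with transposition, preserve $H$ and $\mathbb O_\theta$ and act transitively on these tables. $\Box$

## 5 Discussion

Entropy maximisation in contingency tables is classically studied with prescribed margins (Good 1963). There the constraints are linear, and uniqueness follows from concavity. With prescribed odds-ratios this argument is not available, and the 2×2 theorem of Hasenclever and Scholz (2013) is the only earlier uniqueness threshold we know of.

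Those authors proposed $L_{magic}$ as a dividing line between weak and strong association. Theorem 1 shows that this line does not depend on the markers being binary. Up to $L_{magic}$, every pattern of odds-ratios has a single representative of maximal entropy. Only the 2×2 table with diagonal symmetry, with its rows and columns subdivided, degenerates at that value.

We have not determined $L_{I,J}$ when $I$ or $J$ is odd, nor the number of maxima on a general orbit above the threshold.

## Appendix

Throughout, $r_+=\max(r,0)$ and
$$x=1+W(1/e)=1.278464\ldots,\qquad c=\frac{2(x-1)}x=0.43562\ldots$$
Thus $\ln L_{magic}=2x$. We put
$$Z(a)=(a-1)e^a,\qquad N(a)=1+Z(a)=\int_0^ase^s\,ds\ge0 .$$
Then $Z(0)=-1$ and $Z(x)=1$. The function $Z$ decreases on $(-\infty,0]$ and increases on $[0,\infty)$. In particular,
$$-Z(b)\ge 2xe^{1-2x}>0.5389\qquad\text{for }1-2x\le b\le0.\tag{S.1}$$

**Lemma 1 (bounds for critical tables):**

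*a) For fixed weights and any $L$, the critical tables with $\lambda\le L$ form a compact subset of $\mathbb T$.*

*b) Let $t$ be critical with $\lambda(t)\le L_{magic}$. Then $h_{ij}\ge-2x$ for all $i,j$, and two entries of $h$ in the same row or column differ by at most $11/4$.*

*Proof:* Write $\zeta(h)=he^h\ge-1/e$.

a) By (1), the $h_{ij}$ are bounded above by a constant $C$ depending only on the weights. Also by (1), for given $i,j$ there are $k,l$ with $h_{il},h_{kj}\ge0$. Hence
$$h_{ij}\ge h_{il}+h_{kj}-h_{kl}-\ln L\ge-C-\ln L.$$
The set in question is closed in $\mathbb T$, and these bounds make it compact.

b) Suppose that $h_{kj}-h_{ij}=m+M=2x+\varepsilon$ with $\varepsilon>0$, and that row $i$ of $h$ lies in $[-m,M]$. We claim that $m>1$, $M>0$ and
$$m\,(1+\varepsilon/M)\,e^M\le e^{2x-1}<4.745.\tag{S.2}$$
The bound on the odds-ratios gives $h_{kl}\ge h_{il}+\varepsilon$ for all $l$. Since $\zeta$ increases on $[-1,\infty)$ and both rows satisfy (1), row $i$ has an entry below $-1$. It therefore also has a positive entry, so $m>1$ and $M>0$.

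Put $\rho=e^\varepsilon(1+\varepsilon/M)$. If (S.2) fails, then $\rho me^{-m}>1/e$. For $h_{il}\ge-1$ we have
$$\zeta(h_{kl})\ge\zeta(h_{il}+\varepsilon)\ge\rho\,\zeta(h_{il}),$$
because $h_{il}\le M$. For $h_{il}<-1$ we have
$$\zeta(h_{kl})\ge-1/e>-\rho me^{-m}\ge\rho\,\zeta(h_{il}).$$
Summing with the weights $\nu_l$ gives $0>0$. This proves (S.2).

Now suppose that the smallest entry of $h$ is $h_{ij}=-m<-2x$. Let $M$ be the largest entry in the union of row $i$ and column $j$. After transposing if necessary, $M=h_{kj}$. Then $\varepsilon>M$, and the left side of (S.2) exceeds $4x>5$, a contradiction.

Finally, suppose that the largest difference within a row or column exceeds $11/4$. We may assume that it is $h_{kj}-h_{ij}$. Let $-m$ be the minimum of row $i$, and define $M$ by $m+M=h_{kj}-h_{ij}$. Then (S.2) applies, with $\varepsilon>0.193$ and $m>\max(1,11/4-M)$.

- For $M\ge7/4$, its left side exceeds $e^{7/4}>5$.
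- For $1\le M\le7/4$, it exceeds $(11/4-M)e^M\ge7e/4>4.756$.
- For $M\le1$, the derivative of $(11/4-M)e^M$ is at least $7/4$. So the left side exceeds
$$(2.75+1.75M)(1+0.193/M)\ge\big(\sqrt{2.75}+\sqrt{1.75\cdot0.193}\big)^2>5.$$

Each case contradicts (S.2). $\Box$

For real $a,b$ with $|a-b|\le11/4$, put
$$d=a-b,\qquad D=Z(a)-Z(b),\qquad \ell=D/d,\qquad T=\tanh(d/4).$$
For $d=0$ we read $\ell=ae^a$ and $T/d=1/4$. Note that $1+abT/d\ge1-d^2/16>0$. Define
$$K(a,b)=\frac{ab\,\ell}{1+abT/d},$$
$$R(a,b)=\begin{cases}1/20&\text{if }\max(a,b)<-1,\\ -0.093\,Z(\max(a,b))&\text{if }\min(a,b)<-1\text{ and }\max(a,b)>1,\\ 0&\text{otherwise,}\end{cases}$$
$$\Theta(a,b,\gamma)=\gamma D-c\,\big(Z(a)+Z(b)\big)-(-\gamma-\tfrac12)_+Z(a)-(\gamma-\tfrac12)_+Z(b).$$
In Lemma 3, $K+R$ will bound the contribution of two cells of one column to the Hessian, and $\Theta$ will average to zero over the columns.

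**Lemma 2 (inequality for two cells):** *Let $a,b\ge1-2x$, $|a-b|\le11/4$ and $|a-b-\gamma|\le x$. Then*
$$F:=K(a,b)+R(a,b)+\Theta(a,b,\gamma)\ge0,$$
*and equality implies $\{a,b\}=\{0,x\}$.*

*Proof:* The statement is invariant under $(a,b,\gamma)\mapsto(b,a,-\gamma)$, so let $a\ge b$. Note that $b>-1.557$ and $T\le\tanh(11/16)<0.6$.

*Case 1: $b\le0$ and $D\le0$.* This includes all pairs with $a\le0$. Put $y=-Z(b)$. By (S.1), $|D|\le1-y<0.462<y$. Hence $\gamma D+(\gamma-\frac12)_+y\ge-|D|/2$, and
$$\Theta\ge2cy-(\tfrac12-c)|D|\ge0.469-0.065|D|>0.43 .$$

If $a\ge0$, then $K\ge0$ and $R=0$.

If $-1\le a<0$, then $R=0$, $|\ell|\le1/e$, $ab\le1.557$ and $T/d\ge\frac14-\frac{d^2}{192}\ge0.237$. Thus
$$|K|\le\frac{1.557}{e\,(1+0.237\cdot1.557)}<0.42 .$$

If $a<-1$, then $|D|\le2/e-y<0.197$, so $\Theta+R>0.506$. Moreover $|\ell|\le|a|e^{-|a|}$, $ab\le1.557|a|$ and $T/d\ge0.248$. Thus
$$|K|\le\frac{1.557\,a^2e^{-|a|}}{1+0.386|a|}.$$
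For $1\le|a|\le1.557$, the logarithmic derivative of the right side with respect to $|a|$ is at least $\frac2{1.557}-1-\frac{0.386}{1.386}>0$. Its value at $|a|=1.557$ is below $0.498$.

So $F>0$ throughout Case 1.

*Preparation for the other cases.* From now on $a>0$ and $D\ge0$. Since $\gamma\ge d-x$,
$$F\ge F_0+R-(-\gamma-\tfrac12)_+Z(a)-(\gamma-\tfrac12)_+Z(b),\tag{S.3}$$
where
$$F_0=K+(d-x-c)D-2cZ(b)=P(a)-qN(b)+E,\tag{S.4}$$
$$P(a)=(a-x-c)N(a)+2c,\qquad q=a-x+c,\qquad E=K-bD=\frac{b^2\ell\,(1-aT)}{1+abT/d}.$$
The ratio $N/N'=1-(1-e^{-a})/a$ increases with $a$ and equals $c$ at $a=x$. Since $P'=N'\,(N/N'+a-x-c)$, the function $P$ decreases strictly on $[0,x]$ to $P(x)=0$ and then increases strictly.

We write $\alpha=a-1$, so that $\alpha+0.157<q<\alpha+0.158$. We also put $\kappa(p)=p/(1+p/4)$. For $b\ge0$ we have $K\ge\kappa(ab)\,\ell$.

*Case 2: $0<a\le1$ and $D\ge0$.* Here $F\ge F_0$, $E\ge0$ and $P(a)\ge P(1)=1-x+c\ge q$. Hence
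$$F\ge P(1)\,(1-N(b))+E.$$
The first term is positive unless $a=b=1$, and in that case $E>0$.

*Case 3: $a>1$ and $b=-s<0$.* Put
$$n=N(b)\le s^2/2,\qquad y=1-n=(1+s)e^{-s},\qquad r=(d-x-\tfrac12)_+.$$
Since $\gamma\ge d-x>-\frac12$, (S.3) gives
$$F\ge(P(a)+E)+(ry-qn+R).$$
We first show that
$$P(a)+E>0,\qquad\text{and}\qquad P(a)+E>0.34\ \text{ if }a\ge5/3.\tag{S.5}$$
For $a\le5/3$ we have $aT<1$, so $E>0$. For $a\ge5/3$ we have $s\le11/4-a\le13/12$. Therefore
$$s^2(aT-1)\le0.6\,(\tfrac{11}4-a)^2(a-\tfrac53)<0.1131,\qquad d+abT=a-s(aT-1)\ge\tfrac53 .$$
As $D\le N(a)$, it follows that $E\ge-0.068N(a)$. The function $P/N=a-x-c+2c/N$ increases for $a\ge x$, because there $N/N'\ge c$ and $N\ge2$. At $a=5/3$ it exceeds $0.144$, and $N(5/3)>4.52$. This proves (S.5).

(i) Let $d\le1.92$. Then $s<0.92$ and $R=0$. If $a\ge5/3$, then $qn<1.08\cdot0.265<0.34$, so $F>0$. If $a\le5/3$, we use $y>0.765$ and $Z(a)\ge e\alpha(1+\alpha)$ to get
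$$D-3.9q\ge e\alpha^2-(3.9-e)\alpha+0.148>0 .$$
Also $T<0.447$, so $1-aT>0.255$. Hence
$$E\ge\frac{3.9\cdot0.255}{1.92}\,qs^2>\frac{qs^2}2\ge qn,$$
and again $F>0$.

(ii) Let $d\ge1.92$. With $c_1=c+\frac12$ we have $r=q+s-c_1>0.141$. By (S.5) it suffices to show that $S=ry-qn+R$ is positive.

If $s\le1$, then $R=0$ and $1-2n\ge4/e-1>0.471$. Using $n\le s^2/2$,
$$S=r(1-2n)-(c_1-s)n\ge0.141\cdot0.471-\tfrac2{27}c_1^3>0 .$$
If $s=1+\beta>1$, then $\alpha\le\frac34-\beta$. Moreover $1-2n\ge0.471-0.736\beta>0$, since $dn/ds\le1/e$, and $R\ge-0.093e^{7/4}\alpha\ge-0.536\alpha$. Thus
$$\begin{aligned}S&=q(1-2n)+(s-c_1)y+R\\
&\ge(\alpha+0.157)(0.471-0.736\beta)+0.538(\beta+0.064)-0.536\alpha\\
&\ge0.108-0.065\alpha+0.422\beta-0.736\alpha\beta\\
&\ge0.059-0.13\beta+0.736\beta^2>0 .\end{aligned}$$

*Case 4: $a>1$ and $0\le b\le1$.* Here $F\ge F_0-(x-\frac12-d)_+Z(a)$.

(i) Let $d\ge x-\frac12$ and $a\le x+c<1.715$. Both $N(a)$ and $N(a)/a$ are convex for $a>0$, so
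$$\ell\ge N(a)/a\ge1+(e-1)\alpha\ge2.5q.$$
Convexity of $N(b)/b^2$ gives $N(b)\le b^2(1+b)/2$. With $T\le d/4$, (S.4) yields
$$F\ge P(a)+b^2q\left[2.5\Big(1-\frac{a^2}{4+ab}\Big)-\frac{1+b}2\right].$$
The bracket is concave in $b$, and it exceeds $0.16$ at $b=0$ and at $b=1$. Hence $F\ge0$, with equality only if $a=x$ and $b=0$.

(ii) Let $d\ge x-\frac12$ and $a>x+c$. By the first expression in (S.4), it suffices to show that $K/D+d>x+c$.

- If $ab\ge1$, then $K/D+d\ge0.8/d+d>1.78$.
- If $ad\le4$, then $E\ge0$ and $K/D+d=a+E/D\ge a$.
- If $ab<1$ and $ad>4$, then $d^2=ad-bd>3$, so $d>1.73$.

(iii) Let $d<x-\frac12<0.779$. Substituting $Z(b)=Z(a)-D$ gives
$$F/\ell\ge\kappa(ab)-(0.843-d)d-(1.65-d)\,Z(a)/\ell .$$
We have $0<\alpha\le d$. Since the logistic function has slope at most $1/4$,
$$\frac{Z(a)}\ell=d\cdot\frac{\alpha e^d}{\alpha e^d+d-\alpha}\le\alpha+\frac{d^2}4 .$$
For fixed $d$, the derivative of $\kappa(ab)$ with respect to $\alpha$ is $(a+b)/(1+ab/4)^2$. This is at least 1 on $[1,2]\times[0,1]$, because $(1+ab/4)^2-a-b$ is convex in each variable and nonpositive at the four corners. Hence
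$$\kappa(ab)\ge\kappa(1-d)+\alpha\ge\tfrac34-\tfrac d2-\tfrac{d^2}4+\alpha.$$
Using $(1.65-d)d/4\le0.171$, we obtain
$$F/\ell\ge0.75-1.514d+0.75d^2-(0.65-d)_+\,d .$$
For $d\le0.65$ the right side is $0.75-2.164d+1.75d^2$, which has negative discriminant. On $[0.65,0.779]$ it decreases to a value above $0.025$. So $F>0$.

*Case 5: $b>1$.* Here $R=0$. Put $z=1-1/b\in(0,1)$. Then
$$K/\ell\ge\kappa(b^2)=\frac4{1+4(1-z)^2}\ge0.8+1.28z,$$
where the last inequality is equivalent to $7.04z^2\ge5.12z^3$. Convexity of $Z'$ gives $\ell\ge be^{b+d/2}$, that is, $Z(b)/\ell\le ze^{-d/2}$. Since $\Theta$ is now concave in $\gamma$, it suffices to consider $\gamma=d\pm x$.

- For $\gamma=d+x$, we have $-\Theta/\ell\le(1.65+d)\,ze^{-d/2}\le2z$.
- For $\gamma=d-x$ and $d\le x-\frac12$,
$$-\Theta/\ell\le(2.5-2d)d+(1.65-d)z\le\frac{(2.5-z)^2}8+1.65z\le0.782+1.15z.$$
- For $\gamma=d-x$ and $d\ge x-\frac12$, we use $2c+(d-x-\frac12)_+\le\max(1,d)\le e^{d/2}$ to get
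$$-\Theta/\ell\le(x+c-d)d+z\le0.735+z.$$

All three bounds are smaller than $0.8+1.28z$, so $F>0$. $\Box$

**Lemma 3 (Hessian at a critical table):** *Let $t$ be critical with $\lambda(t)\le L_{magic}$. Then the Hessian of $H$ on the orbit is negative definite at $t$, unless $t$ is a block table with $L=L_{magic}$.*

*Proof:* Put $\eta_{ij}=1+h_{ij}$. The equations (1) become
$$\sum_j\nu_jZ(\eta_{ij})=0,\qquad\sum_i\mu_iZ(\eta_{ij})=0,\tag{S.6}$$
and (2) is a negative multiple of
$$Q(\phi)=\sum_{i,j}\mu_i\nu_j\,\eta_{ij}e^{\eta_{ij}}\phi_{ij}^2,\qquad\phi_{ij}=f_i+g_j .$$

Fix a column and omit the index $j$. By (S.6),
$$\sum_i\mu_i\eta_ie^{\eta_i}\phi_i^2-\Big(\sum_i\mu_i\eta_ie^{\eta_i/2}\phi_i\Big)^2=\frac12\sum_{i,k}\mu_i\mu_kB_{ik}.\tag{S.7}$$
Here $B_{ik}=C_1\phi_i^2+C_2\phi_k^2-2X\phi_i\phi_k$, where, with $a=\eta_i$ and $b=\eta_k$,
$$C_1=a\,(e^a+Z(b)),\qquad C_2=b\,(e^b+Z(a)),\qquad X=ab\,e^{(a+b)/2}.$$
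By Lemma 1, $a,b\ge1-2x$ and $|a-b|\le11/4$. Expanding gives
$$C_1+C_2-2X=(e^a-e^b)(d+abT),\qquad C_1C_2-X^2=ab\,(e^a-e^b)\,D .$$
For $a\ne b$ the first quantity is positive. Minimising $B_{ik}$ over a common shift of $\phi_i$ and $\phi_k$ therefore gives
$$B_{ik}\ge\frac{C_1C_2-X^2}{C_1+C_2-2X}(\phi_i-\phi_k)^2=K(a,b)\,(f_i-f_k)^2 .\tag{S.8}$$
For $a=b$ we have $B_{ik}=a^2e^a(f_i-f_k)^2$. The bound by $K(a,a)(f_i-f_k)^2$ then holds because $a\le1+a^2/4$.

Next let $\pi$ be the total $\mu$-weight of the cells of this column with $\eta_i<-1$. By (S.1) and (S.6), $\sum_i\mu_iZ(\eta_i)_+\ge0.538\,\pi$. So there is $\rho\in[0,1/0.538]$ for which
$$\psi_i=\frac{\mathbf 1_{\{\eta_i<-1\}}-\rho\,Z(\eta_i)_+}{\sqrt{20}}$$
satisfies $\sum_i\mu_i\psi_i=0$. Since $\rho/20<0.093$, we have $R(\eta_i,\eta_k)\le\psi_i\psi_k$. Hence
$$\frac12\sum_{i,k}\mu_i\mu_kR(\eta_i,\eta_k)(f_i-f_k)^2\le-\Big(\sum_i\mu_i\psi_if_i\Big)^2\le0.\tag{S.9}$$

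Now fix two rows $i,k$. Since $\ln\lambda(t)\le2x$, there is $\gamma_{ik}$ with $|\eta_{ij}-\eta_{kj}-\gamma_{ik}|\le x$ for all $j$. For fixed $\gamma$, the function $\Theta$ is a linear combination of $Z(a)$ and $Z(b)$. So (S.6) gives $\sum_j\nu_j\Theta(\eta_{ij},\eta_{kj},\gamma_{ik})=0$. Together with (S.7)–(S.9), this shows that
$$Q(\phi)\ge\frac12\sum_{i,k}\mu_i\mu_k(f_i-f_k)^2\sum_j\nu_j\,F(\eta_{ij},\eta_{kj},\gamma_{ik}).\tag{S.10}$$
By Lemma 2, every term on the right is nonnegative.

Suppose that $Q(\phi)=0$ for some $\phi\ne0$. If $f$ were constant, (S.6) would give $Q(\phi)=\sum\mu_i\nu_je^{\eta_{ij}}\phi_{ij}^2>0$. So $f$ is not constant. Whenever $f_i\ne f_k$, Lemma 2 and (S.10) give $\{\eta_{ij},\eta_{kj}\}=\{0,x\}$ for all $j$.

Let $\sigma_i=1$ if $f_i=f_1$, let $\tau_j=1$ if $\eta_{1j}=x$, and let all other signs be $-1$. Then $\eta_{ij}=x$ for $\sigma_i=\tau_j$, and $\eta_{ij}=0$ otherwise. Thus $Z(\eta_{ij})=\sigma_i\tau_j$, and (S.6) gives $\sum\mu_i\sigma_i=\sum\nu_j\tau_j=0$. So $t$ is a block table with $L=e^{2x}=L_{magic}$. $\Box$

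**Proof of Theorem 1 (magic odds-ratio for tables of any size):**

a) We label orbits by $\omega\in U$ as in Proposition 1. Suppose that all critical tables of an orbit are nondegenerate. By the implicit function theorem and Lemma 1a), their number is finite and is the same on all nearby orbits.

By Lemma 3, this number is therefore constant on the open ball $\{\lambda<L_{magic}\}\subset U$. At $\omega=0$ it is one, since Proposition 2d) forces $p_{ij}=\mu_i\nu_j$. So each $\omega$ in the open ball has a unique critical table $t(\omega)$.

Now let $\lambda(\omega)=L_{magic}$, and let $t$ be a critical table of this orbit. We claim that
$$t=\lim_{s\uparrow1}t(s\omega).$$
If $t$ is nondegenerate, this follows from the implicit function theorem. Otherwise $t$ is a block table by Lemma 3. Then $t(s\omega)$ is the block table with the same signs and $L=L_{magic}^s$, and the claim follows again. Hence there is at most one critical table.

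In both situations the maximum exists by Proposition 2a), so it is the unique critical table. The statement on the Hessian is Lemma 3.

b) For $L>L_{magic}$, (3) shows that $1+h_{ij}$ is positive where $\sigma_i=\tau_j$ and negative elsewhere. So (2) is negative for $\phi_{ij}=\sigma_i+\tau_j$ and positive for $\phi_{ij}=\sigma_i-\tau_j$. The block table is a saddle point.

More generally, take any nonconstant signs $\sigma,\tau$ and consider the orbit of the table proportional to $1+Y\sigma_i\tau_j$. By Proposition 2d), $h$ is constant on each of the four blocks at every critical table. Merge the rows of equal sign and the columns of equal sign, adding their weights. By (1), this is a bijection from the critical tables of the orbit to the critical 2×2 tables with odds-ratio $L$ and the merged weights. It preserves $H$.

For a block table the merged weights are uniform. Then (1) shows that $h_{11},h_{22},-h_{12},-h_{21}$ have a common sign, and that $h_{11}e^{h_{11}}=h_{22}e^{h_{22}}$. The four numbers sum to $\ln L>0$, so they are positive, and $p_{11}=p_{22}$. Hence the only critical table with $p_{12}=p_{21}$ is the saddle point. No global maximum satisfies $p_{12}=p_{21}$, and transposition of the 2×2 table maps each global maximum to a different one.

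c) By a), $L_{I,J}\ge L_{magic}$. If $I$ and $J$ are even, b) gives equality.

If $I$ or $J$ is odd, there are no block tables. Then all critical tables over the compact ball $\{\lambda\le L_{magic}\}$ are nondegenerate. As in a), uniqueness extends to a neighbourhood of this ball, so $L_{I,J}>L_{magic}$.

Finally, fix $L>L_{magic}$ and consider the closure of the 2×2 orbit with odds-ratio $L$. For uniform weights, the proof of b) and Proposition 2a) show that the maximum of $H$ on $\{p_{12}=p_{21}\}$ is strictly smaller than its maxima on $\{p_{12}\ge p_{21}\}$ and on $\{p_{12}\le p_{21}\}$. By compactness, the same holds for all weights close to uniform. Each of the two open halves then contains a local maximum, which is a critical table by Proposition 2a).

Choose signs with $\lfloor I/2\rfloor$ positive rows and $\lfloor J/2\rfloor$ positive columns. The merged weights tend to uniform as $\min(I,J)\to\infty$. The bijection in b) then gives an $I\times J$ orbit with $\lambda=L$ and two critical tables. Thus $L_{I,J}\le L$ whenever $\min(I,J)$ is large enough. $\Box$
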